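\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=22mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Polynomial Lower Bound for Randomized Projection and Rescaling Methods
and Interior-Point Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection and rescaling methods and interior-point methods rest on one
operation: projecting a vector onto the constraint subspace in a chosen metric.
We bound from below the number of such projections needed by an arbitrary
randomized algorithm. The algorithm may use any positive definite metric at
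each step, receives exact answers, and has unlimited computing power. For the
semidefinite cone of order $n$, we construct random feasibility problems such
that, with high probability, (i) there is a solution whose smallest eigenvalue
is at least half of its average eigenvalue, and (ii) an algorithm using at most
$cn^{3/8}/\log n$ projections finds no solution. Hence no choice of cuts,
rescalings, barriers or random sketches gives a polylogarithmic number of
projections, or even $\widetilde O(n^{1/3})$. The bound extends to every
symmetric cone having a simple component of rank $n$. Path following gives the
upper bound $O(\sqrt n\log n)$, and the gap between the two exponents remains
open.
\end{abstract}

\section{Introduction}
Chubanov's method \cite{Chubanov} finds a positive vector in a linear subspace.
It alternates between a basic procedure, which projects vectors onto the
subspace, and a main algorithm, which rescales the subspace. Roos \cite{Roos}
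sharpened the basic procedure. Pe\~na and Soheili \cite{PS}, Louren\c{c}o et
al.\ \cite{LKMT}, and Kanoh and Yoshise \cite{KY} carried the method over to
the problem
\[
{\rm P}(\mathcal A)\qquad \text{find } x\in\operatorname{int}\mathcal K
\quad\text{s.t.}\quad \mathcal A(x)=0,
\]
where $\mathcal K$ is a symmetric cone. These variants differ in their cuts and
rescalings, and their worst-case bounds are compared in \cite{KY}. Behind that
comparison lies a more basic question: how few projections can \emph{any}
method of this kind use?

Put $L=\ker\mathcal A$. Given a self-adjoint positive definite operator $H$ and
a vector $v$, a \emph{scaled projection} returns the unique pair $(z,y)$ with
\begin{equation}\label{eq:query}
z\in L,\qquad y\in L^\perp,\qquad Hz+y=v .
\end{equation}
For a rescaling $Q$, the orthogonal projection of $w$ onto $\ker\mathcal AQ$ is
$Q^{-1}z$, where $H=(QQ^*)^{-1}$ and $v=(Q^*)^{-1}w$. The Newton system of a
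barrier method, or of a primal-dual method with a self-adjoint scaling, also
has the form \eqref{eq:query}. The question is therefore equally about the
number of Newton systems solved by an interior-point method.

For the semidefinite cone $\mathbb S^n_+$, path following needs about $\sqrt n$
systems \cite{NN}. Weighted barriers reduce this number when there are few
constraints \cite{LS,SZ1}, and randomization reduces the cost of each step
\cite{SZ2}. For some special problems about $n^{1/3}$ systems are enough
\cite{CKMST,Vladu}, which makes $n^{1/3}$ a natural target in general.

The familiar lower bounds restrict the method or weaken the operation. Todd and
Ye \cite{TY} proved an $\Omega(n^{1/3})$ bound for a class of long-step
primal-dual methods. Allamigeon et al.\ \cite{ABGJ,AGV} treated methods that
stay near a central path, on very ill-conditioned linear programs. Bounds valid
for all randomized algorithms are known for products with a fixed matrix
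\cite{SER,BHSW,DEM,Shamir}, but one scaled projection can do the work of very
many such products. We know of no earlier polynomial lower bound for randomized
algorithms that may use \eqref{eq:query} freely.

Our purpose is to prove such a bound. We write $\Pi_L$ for the orthogonal
projection onto $L$.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ with the following property. For every sufficiently
large multiple $n$ of $4$, there is a random subspace $L\subset\mathbb S^n$ of
dimension $n(n+1)/4$ such that:
\begin{enumerate}
\item[(i)] with probability $1-o(1)$, $L$ contains a matrix $x$ with $\tr x=n$
and $\frac12\le\lambda_{\min}(x)\le\lambda_{\max}(x)\le Cn^{3/8}$;
\item[(ii)] if a randomized algorithm accesses $L$ through at most
$cn^{3/8}/\log n$ scaled projections and outputs $x$, then
$\Pi_Lx\in\mathbb S^n_+\setminus\{0\}$ has probability $o(1)$, uniformly over
all algorithms.
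\end{enumerate}
\end{theorem}

The subspace contains a chain of hidden matrices, each a low-rank matrix minus
a multiple of the identity, and is otherwise random. Chains of hidden
directions go back to Nemirovski and Yudin \cite{NY}; see \cite{WS} for
randomized algorithms. We follow Simchowitz et al.\ \cite{SER} in controlling
overlaps with a planted signal by truncated likelihood ratios. The threshold
below which an overlap cannot be amplified resembles the one for tensor power
iteration \cite{RM}. The new difficulty is that an answer to \eqref{eq:query}
depends nonlinearly on all of $L$, through an operator $H$ that may be
arbitrarily ill-conditioned. We deal with it by showing that
\begin{itemize}
\item for a uniformly random $L$, the direction of $z/\|z\|-y/\|y\|$ has a
polynomially bounded density on the sphere, whatever $H$ and $v$ are;
\item the earlier queries bias the law of $L$ by an explicit product of
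determinants, whose effect can be bounded independently of the queries; and
\item with the help of these two facts, each query advances only $O(\log n)$
links along the chain.
\end{itemize}

Section \ref{sec:basic} describes the model. Section \ref{sec:random} studies
scaled projections onto random subspaces. Section \ref{sec:instance} constructs
the instances, and Section \ref{sec:lower} proves Theorem \ref{thm:main}.
Section \ref{sec:compare} treats other symmetric cones and compares the bound
with existing ones. Section \ref{sec:conclusion} states what is left open.

\section{Scaled projections and their basic properties}\label{sec:basic}

\subsection{Queries and answers}
We call $(H,v)$ a \emph{query}, and the solution of \eqref{eq:query} the
\emph{answer} of $L$. The answer exists and is unique because the compression
$H|_L$ of $H$ to $L$ is positive definite. The next lemma holds in any
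Euclidean space.

\begin{lemma}\label{lem:elim}
Let $(z,y)$ be the answer of $L$ to $(H,v)$.
\begin{enumerate}
\item[(i)] If $S$ is self-adjoint and positive definite, then $(S^{-1}z,Sy)$ is
the answer of $S^{-1}L$ to $(SHS,Sv)$.
\item[(ii)] Let $Z\subseteq L$ and $Y\subseteq L^\perp$ be subspaces, and let
$N=(Z+Y)^\perp$. In block notation, put
\[
H^N=H_{NN}-H_{NZ}H_{ZZ}^{-1}H_{ZN},\qquad v^N=v_N-H_{NZ}H_{ZZ}^{-1}v_Z .
\]
Then $(\Pi_Nz,\Pi_Ny)$ is the answer of $L\cap N$ to $(H^N,v^N)$ in the space
$N$, and it determines $(z,y)$. Moreover,
$\det(H|_L)=\det(H|_Z)\det(H^N|_{L\cap N})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows by substitution. For (ii), solve the $Z$-block of $Hz+y=v$ for
$\Pi_Zz$ and insert the result in the $N$-block. The $Y$-block then gives
$\Pi_Yy$. The last identity is Schur's determinant formula on
$L=Z\oplus(L\cap N)$.
\end{proof}

\subsection{Transcripts}
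Until Section \ref{sec:compare} we work in $\mathbb S^n$ with
$\ip xy=\tr(xy)$. We assume $4\mid n$, so that $d=n(n+1)/2$ is even, and
$\dim L=d/2$. A \emph{uniform} subspace of an even-dimensional space is a
random subspace of half the dimension with the rotation-invariant law. Every
law of $L$ considered below has a density with respect to the uniform one.

A deterministic algorithm chooses each query as a measurable function of the
earlier answers. A randomized algorithm is a mixture of deterministic ones, so
it suffices to prove Theorem \ref{thm:main} for deterministic algorithms.

Apply Lemma \ref{lem:elim}(ii) with $Z$ and $Y$ spanned by the earlier answers.
If $v^N=0$, the answer is known in advance, and we may assume that such a query
is never made. Then $\Pi_Nz$ and $\Pi_Ny$ are almost surely nonzero, because
$L\cap N$ has a conditional density (inductively, by Proposition
\ref{prop:null}(i) below). Let $\hat z$ and $\hat y$ be their normalizations.
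They determine the answer, since $H^N\hat z$ and $\hat y$ are linearly
independent.

The \emph{transcript} after $k$ queries is the pair $\omega_k=(Z,Y)$ of
orthonormal frames $Z=(\hat z_1,\dots,\hat z_k)$ and
$Y=(\hat y_1,\dots,\hat y_k)$. These are the Gram--Schmidt orthonormalizations
of the answers. We regard a frame as a map $\mathbb R^k\to\mathbb S^n$ and use
the same letter for its range. Put
\[
F=(f_1,\dots,f_k)=\frac{Z-Y}{\sqrt2},\qquad G=\frac{Z+Y}{\sqrt2},\qquad
N_k=(Z+Y)^\perp .
\]
The frames $F$ and $G$ are orthonormal and satisfy $G^*F=0$. A subspace
produces $\omega_k$ exactly when $Z\subseteq L\subseteq Y^\perp$. We denote the
uniform law on these subspaces by $\pi_{\omega_k}$.

\subsection{Notation}
For $x\in\mathbb S^n$, $\|x\|$ is the Euclidean norm, $\|x\|_\infty$ is the
largest absolute eigenvalue, and $\|x\|_1$ is the sum of the absolute
eigenvalues. For linear maps, $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the
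operator and Frobenius norms. The letters $c,C$ denote positive absolute
constants that may change from line to line. They do not depend on the small
constant $\eta>0$, which is fixed in Section \ref{sec:lower}. We take $n$ large
in terms of $\eta$ and put
\begin{gather*}
\kappa=\lceil n^{1/4}/\eta\rceil,\qquad \rho=\sqrt{\kappa/n},\qquad
M=\lfloor 1/(4\rho)\rfloor,\qquad T=\lfloor M/(8\log n)\rfloor,\\
\Lambda=M^2,\qquad \nu=M/n,\qquad \delta=n^{-3/5},\qquad \beta=n^2 .
\end{gather*}
Here $\kappa$ will be the rank of the hidden matrices, $M$ the length of the
chain, and $T$ the number of queries. Since $M$ and $1/\rho$ have order
$n^{3/8}$, we have
\begin{equation}\label{eq:par}
\begin{gathered}
MT\log n\le\Lambda=o(n),\qquad \frac{\Lambda}{n\sqrt\kappa}\le\eta^2\rho,\qquad
\nu+\delta\sqrt T=o(\rho),\\
\rho^2=o(\delta),\qquad d\delta\rho^2\le\delta n\kappa=o(\Lambda).
\end{gathered}
\end{equation}

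We use the following standard facts, together with the usual net arguments
\cite{Vershynin}.
\begin{itemize}
\item A $1$-Lipschitz function of a standard Gaussian vector deviates from its
mean by more than $\tau$ with probability at most $2e^{-c\tau^2}$. On the unit
sphere of $\mathbb R^D$ the bound is $2e^{-cD\tau^2}$. A uniform unit vector
$f\in\mathbb R^D$ satisfies $\E e^{\ip hf}\le e^{\|h\|^2/(2D)}$.
\item The singular values of a standard Gaussian $n\times k$ matrix with
$k\le n$ lie within $C(\sqrt k+\tau)$ of $\sqrt n$, except with probability
$2e^{-\tau^2}$.
\item (Hanson--Wright) For a standard Gaussian vector $\xi$, we have
$|\xi^\top B\xi-\tr B|\le C(\sqrt\tau\|B\|_F+\tau\|B\|_\op)$, except with
probability $2e^{-\tau}$.
\end{itemize}

\section{Scaled projections onto a random subspace}\label{sec:random}

\subsection{Uniform subspace case}
Proposition \ref{prop:null} describes the transcript of an arbitrary algorithm
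on a uniform subspace. Its proof needs two lemmas. In both, $L$ is a uniform
subspace of a space $N$ of dimension $2m$, where $d/4\le m\le d/2$. We write
$e_m(H)$ for the $m$-th elementary symmetric function of the eigenvalues of
$H$.

\begin{lemma}\label{lem:det}
Let $H$ be positive definite and let $\Delta=\det(H|_L)$. Then
$\E\Delta=e_m(H)/\binom{2m}{m}$, which is the average of the principal minors
of order $m$ in any orthonormal basis. Moreover, for integers $p\ge1$,
\[
(\E\Delta^p)^{1/p}\le d^{2p}\,\E\Delta,\qquad
\exp(\E\log\Delta)\ge d^{-C}\,\E\Delta .
\]
\end{lemma}
\begin{proof}
Let $L$ be the range of a standard Gaussian $2m\times m$ matrix $\Xi$. Then
$\det(\Xi^\top H\Xi)=\Delta\det(\Xi^\top\Xi)$, and the two factors are
independent. In an eigenbasis of $H$, the Cauchy--Binet formula gives
\[
\det(\Xi^\top H\Xi)=\sum_{|J|=m}h_J\det(\Xi_J)^2,\qquad h_J>0,\qquad
\sum_Jh_J=e_m(H).
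\]
Each $\det(\Xi_J)^2$ is distributed as a product of independent variables
$\chi_1^2,\dots,\chi_m^2$. Taking expectations gives $\E\Delta$.

The $L^p$ norm of $\chi_i^2$ is at most $i+2p$, and
$\prod_{i\le m}(1+2p/i)\le(m+1)^{2p}$. Minkowski's inequality now gives the
moment bound, since the $L^p$ norm of $\det(\Xi^\top\Xi)$ is at least its mean.
The last bound follows from $\E\log\chi_i^2\ge\log i-2/i$ and the concavity of
the logarithm, applied both to the sum over $J$ and to $\det(\Xi^\top\Xi)$.
\end{proof}

\begin{lemma}\label{lem:one}
Let $(z,y)$ be the answer of $L$ to a query $(H,v)$ with $v\ne0$. Put
$\hat z=z/\|z\|$, $\hat y=y/\|y\|$ and $f=(\hat z-\hat y)/\sqrt2$.
\begin{enumerate}
\item[(i)] The density of $f$ with respect to the uniform probability measure
on the unit sphere of $N$ is at most $d$.
\item[(ii)] Given the answer, $L$ has a density proportional to $\det(H|_L)$
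with respect to the uniform law on $\{L:\hat z\in L,\ \hat y\perp L\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The possible values of $z$ form the ellipsoid $\ip z{v-Hz}=0$, from which we
remove the two points with $z=0$ or $y=0$. We first show that $f$ determines
$z$. Two different answers satisfy $\ip{z_1-z_2}{y_1-y_2}<0$, that is,
$\ip{z_1}{y_2}+\ip{z_2}{y_1}>0$. If they had the same $f$, the unit vectors
$g_i=(\hat z_i+\hat y_i)/\sqrt2$ would give
\[
\ip{\hat z_1}{\hat y_2}=\ip{\hat z_2}{\hat y_1}=\tfrac12(\ip{g_1}{g_2}-1)\le0,
\]
a contradiction. Thus the fibers of the map $L\mapsto f$ are the sets in (ii).

Next we compute the Jacobian. Let $N'=\{\hat z,\hat y\}^\perp$. A variation of
the orthonormal pair has the form
\[
\dot{\hat z}=\phi\hat y+a,\qquad \dot{\hat y}=-\phi\hat z+b,\qquad
\phi\in\mathbb R,\quad a,b\in N'.
\]
Differentiate $v=\|z\|H\hat z+\|y\|\hat y$ and project onto $N'$ along
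$\spn\{H\hat z,\hat y\}$. This gives $b=-Ba+\phi b_0$, where
$B=(\|z\|/\|y\|)H^{N'}$ and $b_0$ depends only on the answer. Hence $(\phi,a)$
are coordinates on the tangent space of the ellipsoid. Since
\[
\sqrt2\,\dot f=\phi(\hat z+\hat y)+(I+B)a-\phi b_0,
\]
the map $(\phi,a)\mapsto\dot f$ has Jacobian $2^{-(m-1)}\det(I+B)$.

A variation of $L$ is a linear map $\Psi:L\to L^\perp$, with
$\Psi\hat z=\Pi_{L^\perp}\dot{\hat z}$ and $\Psi^*\hat y=-\Pi_L\dot{\hat y}$.
It is tangent to the fiber when both vectors vanish. Orthonormal coordinates on
the normal space of the fiber are therefore
$(\phi,\ \Pi_{L^\perp}a,\ \Pi_L(Ba-\phi b_0))$. Their Jacobian with respect to
$(\phi,a)$ is $\det(B|_{L\cap N'})$. By the coarea formula, the joint law of
$(f,L)$ is
\begin{equation}\label{eq:coarea}
c_m\,\frac{\det(B|_{L\cap N'})}{\det(I+B)}\,df\,dL .
\end{equation}
Here $df$ is the uniform probability measure on the sphere, restricted to the
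attainable $f$, and $dL$ is the uniform law on the fiber. The constant $c_m$
depends only on $m$. Lemma \ref{lem:elim}(ii) now gives (ii).

By Lemma \ref{lem:det} (whose formula for the mean holds in every dimension)
and $e_{m-1}(B)\le\det(I+B)$, the density of $f$ is at most
$c_m/\binom{2m-2}{m-1}$. To bound $c_m$, take $H=I$ and $\|v\|=1$, and put
$\tau=\ip fv$. Every $f$ with $\tau^2<1/2$ is attainable, and
\eqref{eq:coarea} gives it the density
\[
c_m\Big(\frac{1-2\tau^2}{4(1-\tau^2)}\Big)^{m-1}.
\]
The set $\tau^2\le1/m$ has uniform measure at least $1/2$. Hence
$c_m\le C4^m$, and the density of $f$ is always at most $C\sqrt m\le d$.
\end{proof}

For a given algorithm, let $\mathrm P_0$ and $\E_0$ denote probability and
expectation when $L$ is uniform.

\begin{proposition}\label{prop:null}
Let $L$ be uniform, let $k\le T$, and let $(H_i,v_i)$ be the queries.
\begin{enumerate}
\item[(i)] Given $\omega_k$, the density of $L$ with respect to
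$\pi_{\omega_k}$ is proportional to $\prod_{i\le k}\det(H_i|_L)$.
\item[(ii)] For every fixed linear map $\Theta:\mathbb R^k\to\mathbb S^n$,
\[
\E_0\,e^{\ip F\Theta}\le\exp\Big(C\Lambda+\frac{\|\Theta\|_F^2}{2(d-2T)}\Big).
\]
\item[(iii)] Let $\varphi$ be a $2$-Lipschitz function on the unit sphere that
is determined by $\omega_{k-1}$. Except with probability $e^{-\Lambda}$, the
value $\varphi(f_k)$ is within $C\nu$ of the average of $\varphi$ over the unit
sphere of $N_{k-1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mathrm Q$ be the law of the transcript when $L$ is redrawn from
$\pi_{\omega_{i-1}}$ before the $i$-th query, for every $i$. Let $J_i(L)$ be
$\det(H_i|_L)$ divided by its mean under $\pi_{\omega_i}$. By Lemmas
\ref{lem:elim}(ii) and \ref{lem:one}(ii) and induction on $k$, the joint law of
$(\omega_k,L)$ under $\mathrm P_0$ is
\[
\mathrm Q(d\omega_k)\,\pi_{\omega_k}(dL)\prod_{i\le k}J_i(L).
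\]
This proves (i).

One more query restricts the average of principal minors in Lemma
\ref{lem:det} to the index sets that contain one given index and omit another.
These form at least a quarter of all index sets, so the mean of $J_i$ under
$\pi_{\omega_k}$ is at most $4^{k-i}$. H\"older's inequality and Lemma
\ref{lem:det} give, on transcripts,
\[
d\mathrm P_0/d\mathrm Q\le(4^kd^{2k})^k\le e^{C\Lambda}.
\]
Under $\mathrm Q$, Lemma \ref{lem:one}(i) bounds by $d$ the conditional density
of $f_i$ on the sphere of $N_{i-1}$. Integrating $f_k,\dots,f_1$ in turn gives
(ii). Concentration on the sphere gives (iii), because $d\nu^2\ge\Lambda/2$.
\end{proof}

\subsection{Non-uniform subspace case}
Our instances are linear images of a uniform subspace. We use the matrix
angular central Gaussian density \cite{Chikuse}: if $\bar L$ is uniform in a
space of dimension $2m$ and $B$ is positive definite, then $B^{-1/2}\bar L$ has
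density
\[
h_B(L)=(\det B)^{m/2}\det(B|_L)^{-m}
\]
with respect to the uniform law.

\begin{proposition}\label{prop:LR}
Let $S$ be self-adjoint, with eigenvalues in $[1/\beta,\beta]$ and
$\operatorname{rank}(S-I)\le2M+1$. Let $L=S\bar L$ with $\bar L$ uniform. For
$k\le T$, the density of the law of $\omega_k$ with respect to $\mathrm P_0$ is
at most
\[
e^{C\Lambda}\big[\det(S^{-2}|_Z)\det(S^2|_Y)\big]^{-d/4}.
\]
\end{proposition}
\begin{proof}
Put $B=S^{-2}$, $N=N_k$ and $A=B^N$. Let $L'$ be uniform in $N$, and put
$\Delta_i(L')=\det(H_i^N|_{L'})$. By Proposition \ref{prop:null}(i), the
density in question is
\begin{equation}\label{eq:ratio}
\E\Big[h_B(Z\oplus L')\prod_i\Delta_i(L')\Big]\Big/\,\E\prod_i\Delta_i(L').
\end{equation}
The operator $A^{-1}$ is the compression of $(B|_{Y^\perp})^{-1}$ to $N$. Hence
the eigenvalues of $A$ lie in $[\beta^{-2},\beta^2]$, and at most $2M+1$ of
them differ from $1$. In particular, every compression of $A^{\pm1}$ has its
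determinant between $n^{-CM}$ and $n^{CM}$.

Schur's and Jacobi's identities give
$\det(B|_Z)\det A=\det(B|_{Y^\perp})=\det B\,\det(B^{-1}|_Y)$. Together with
Lemma \ref{lem:elim}(ii), this yields
\[
h_B(Z\oplus L')=\big[\det(B|_Z)\det(B^{-1}|_Y)\big]^{-d/4}\,h_A(L')
\Big(\frac{(\det A)^{1/2}}{\det(A|_{L'})}\Big)^{k}.
\]
The last factor is at most $e^{C\Lambda}$. Next,
$\E[h_A\prod_i\Delta_i]=\E\prod_i\Delta_i(A^{-1/2}L')$, and
\[
\Delta_i(A^{-1/2}L')=
\frac{\det(A^{-1/2}H_i^NA^{-1/2}|_{L'})}{\det(A^{-1}|_{L'})}.
\]
In an eigenbasis of $A$, each principal minor of $A^{-1/2}H_i^NA^{-1/2}$ is at
most $n^{CM}$ times the corresponding minor of $H_i^N$. H\"older's inequality
and Lemma \ref{lem:det} therefore give
$\E[h_A\prod_i\Delta_i]\le e^{C\Lambda}\prod_i\E\Delta_i$. By Jensen's
inequality and Lemma \ref{lem:det}, the denominator of \eqref{eq:ratio} is at
least $d^{-Ck}\prod_i\E\Delta_i$.
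\end{proof}

\section{Construction of the instances}\label{sec:instance}

\subsection{How to generate the subspace}
The subspace is generated in three steps.
\begin{enumerate}
\item Draw independent standard Gaussian $n\times\kappa$ matrices
$X_1,\dots,X_{2M}$, and put
\[
w_0=\frac I{\sqrt n},\qquad
w_j=\frac{X_jX_j^\top-\kappa I}{n\sqrt\kappa}\quad(1\le j\le2M).
\]
Let $U=(u_0,\dots,u_{2M})$ be the Gram--Schmidt orthonormalization of
$W=(w_0,\dots,w_{2M})$.
\item Put $q_0=u_0$ and, for $1\le j\le M$, put $p_j=(u_{2j}-u_{2j-1})/\sqrt2$
and $q_j=(u_{2j}+u_{2j-1})/\sqrt2$. For $0\le t\le M$, define
\[
E_t^+=\spn\{q_M,\ q_{j-1}+p_j\ (j>t)\},\qquad
E_t^-=\spn\{q_{j-1}-p_j\ (j>t)\},\qquad E_t=E_t^+\oplus E_t^- .
\]
Let $S_t$ multiply $E_t^+$ by $\beta$, multiply $E_t^-$ by $1/\beta$, and fix
$E_t^\perp$.
\item Draw an independent uniform subspace $\bar L$, and put $L=S_0\bar L$.
\end{enumerate}
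Thus $L$ nearly contains $E_0^+$ and is nearly orthogonal to $E_0^-$.
Informally, projecting $q_{j-1}$ onto $L$ reveals $p_j$, and the spectral
decomposition of $p_j$ reveals $q_j$. Starting from the identity, an algorithm
can walk along the chain in this way.

We write $U_t=(u_j)_{j>2t}$ and $W_t=(w_j)_{j>2t}$. Note that
\begin{equation}\label{eq:nest}
E_t=\mathbb Rq_t\oplus\operatorname{range}U_t,\qquad
E_{t+1}\subseteq\operatorname{range}U_t .
\end{equation}

We also record a consequence of the Hanson--Wright inequality. Suppose, more
generally, that all the columns are independent and that those of $X_j$ have
law $N(0,\Sigma_j)$ with $\Sigma_j\preceq2I$. For fixed $h_j\in\mathbb S^n$
with $\sum_j\|h_j\|^2\le1$,
\begin{equation}\label{eq:HW}
\Pr\Big\{\Big|\sum_j\ip{h_j}{w_j-\E w_j}\Big|>
C\Big(\frac{\sqrt\tau}n+\frac\tau{n\sqrt\kappa}\Big)\Big\}\le2e^{-\tau}.
\end{equation}

\begin{lemma}\label{lem:typical}
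The following event $\Omega$ has probability $1-o(1)$.
\begin{enumerate}
\item[(a)] $\big|\|X_j\|_F^2-n\kappa\big|\le\delta n\kappa$ for all $j$.
\item[(b)] $U=W\Gamma$, where all absolute row and column sums of $\Gamma-I$
and $\Gamma^{-1}-I$ are at most $\delta$.
\item[(c)] $\|Wb\|_\infty$ and $\|Ub\|_\infty$ are at most
$C\max_j|b_j|/\sqrt\kappa$ for all $b$, and $\|u_j\|_1\le C\sqrt\kappa$ for
$j\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
With probability $1-o(1)$, we have $\|(X_1\cdots X_{2M})\|_\op\le2\sqrt n$ and,
for all $j$,
\[
\big|\|X_j\|_F^2-n\kappa\big|\le\sqrt{n\kappa}\log n,\qquad
\|X_j^\top X_j-nI\|_\op\le C\sqrt{n\kappa}.
\]
This gives (a). Expanding
$n^2\kappa\|w_j\|^2=\|X_j^\top X_j\|_F^2-2\kappa\|X_j\|_F^2+n\kappa^2$ also
gives $\|w_j\|^2=1+O(\log n/\sqrt{n\kappa})$. By \eqref{eq:HW}, with
probability $1-o(1)$, $|\ip{w_i}{w_j}|\le C\log n/n$ for all $i<j$. Hence the
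absolute row sums of $W^*W-I$ are $o(\delta)$.

The maximum absolute row or column sum is a submultiplicative norm, and
triangular truncation does not increase it. The upper triangular matrix
$B=\Gamma^{-1}-I$ is determined by $B+B^\top=W^*W-I-B^\top B$ and the
positivity of the diagonal of $I+B$. The contraction principle shows that $B$
has norm $o(\delta)$, which gives (b).

Finally, $\|\sum_jb_jX_jX_j^\top\|_\infty\le4n\max_j|b_j|$,
$\|w_j\|_1\le3\sqrt\kappa$ for $j\ge1$, and $\delta\|w_0\|_1\le1$. Together
with (b), these give (c).
\end{proof}

\subsection{Feasibility of the instances}
The next proposition shows that the instance is well conditioned, and that
every solution has a substantial component at the far end of the chain.

\begin{proposition}\label{prop:feas}
With probability $1-o(1)$, $L$ contains a matrix as in Theorem
\ref{thm:main}(i), and
\begin{equation}\label{eq:far}
\|\Pi_{E_t}x\|\ge\tfrac18\sqrt{M/n}\,\|S_0^{-1}x\|\qquad
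\text{for all }x\in L\cap\mathbb S^n_+\text{ and }t\le M/2 .
\end{equation}
\end{proposition}
\begin{proof}
We assume $\Omega$. We also assume that
$\frac14\le\|\Pi_{\bar L}u\|^2\le\frac34$ for all unit vectors $u\in E_0$. This
has probability $1-o(1)$ by concentration on the sphere, since
$\dim E_0=o(d)$. Put
\[
x^*=u_0+\sqrt2\sum_{i\le M}u_{2i}=q_M+\sum_{i\le M}(q_{i-1}+p_i),\qquad
y^j=u_0+\sqrt2\sum_{i\le j}u_{2i-1}=q_j+\sum_{i\le j}(q_{i-1}-p_i).
\]
Then $x^*\in E_0^+$ and $y^j-q_j\in E_0^-$. By (b) and (c), replacing each
$u_i$ by $w_i$ changes these matrices by at most
$C\delta/\sqrt\kappa=o(n^{-1/2})$ in $\|\cdot\|_\infty$. Since
$w_i\succeq-\rho n^{-1/2}I$ and $\sqrt2M\rho<0.36$, we obtain
\[
x^*\succeq0.6\,n^{-1/2}I,\qquad y^j\succeq0.6\,n^{-1/2}I .
\]
Moreover, $\tr x^*=\sqrt n$ and $\|x^*\|_\infty\le C/\sqrt\kappa$. There is an
$\bar x\in\bar L$ with $\Pi_{E_0}\bar x=x^*/\beta$ and
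$\|\bar x\|\le2\|x^*\|/\beta$. The element $S_0\bar x$ of $L$ is within
$C\sqrt M/\beta$ of $x^*$. Scaling it to trace $n$ proves the first assertion.

Now let $x=S_0\bar x\in L\cap\mathbb S^n_+$. We have
$\|x\|\ge\|\Pi_{E_0^\perp}\bar x\|\ge\|\bar x\|/2$ and
$\|\Pi_{E_0^-}x\|\le\|\bar x\|/\beta$. As $\tr x\ge\|x\|$, it follows that
\[
\ip x{q_j}\ge\ip x{y^j}-\sqrt{2M}\,\|\bar x\|/\beta\ge\tfrac12n^{-1/2}\|x\|
\qquad(0\le j\le M).
\]
At least $M/2$ of the orthonormal vectors $q_j$ lie in $E_t$, which gives
\eqref{eq:far}.
\end{proof}

\section{Lower bound on the number of queries}\label{sec:lower}

\subsection{Outline of the proof}
Fix a deterministic algorithm that makes $T$ queries to $L$. By Lemma
\ref{lem:elim}(i), its run can be read in other coordinates.
\begin{itemize}
\item In the \emph{uniform view} we fix all the $X_j$ and regard the run as one
on $\bar L=S_0^{-1}L$. Proposition \ref{prop:null} applies to it. Objects in
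this view carry a bar.
\item In \emph{view $t$} we fix only $X_1,\dots,X_{2t}$. They determine
$S_tS_0^{-1}$, so we may regard the run as that of a deterministic algorithm on
$S_t\bar L$. An object is \emph{$(t,k)$-known} if it is a function of
$X_1,\dots,X_{2t}$ and the transcript $\omega_k$ in view $t$. For example,
query $k+1$ in view $t$ is $(t,k)$-known.
\end{itemize}
We measure the progress made beyond link $t$ after $k$ queries by
\[
D_k(t)=\beta\big(\|\Pi_{E_t^+}\bar Z\|_F^2+\|\Pi_{E_t^-}\bar Y\|_F^2\big)^{1/2}.
\]
This quantity is nonincreasing in $t$. Section \ref{sec:hidden} shows that
$D_k(t)\le\eta\rho$ forces the stronger bound $D_k(t+1)\le C\eta^2\rho$.
Section \ref{sec:step} shows that a further query then adds at most
$C\eta^2\rho$, provided that we give up $O(\log n)$ links. These two facts
close an induction on $k$.

Let $\mathcal G_k$ be the event that $\Omega$ holds and that, after $k$
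queries,
\[
\|\bar Fb\|_\infty\le C\|b\|/\sqrt n\quad(b\in\mathbb R^k),\qquad
\|\Pi_{E_0}\bar F\|_F\le C\nu .
\]
Then $\mathcal G_T\subseteq\mathcal G_k$.

\begin{lemma}\label{lem:view}
We have $\Pr(\mathcal G_T)=1-o(1)$. Let $t<M$ and $\eta^2\rho\le s\le\eta\rho$.
If $\mathcal G_k$ holds and $D_k(t)\le s$, then the transcript in view $t$
satisfies
\begin{gather}
\|Fb\|_\infty\le C\|b\|/\sqrt n\quad(b\in\mathbb R^k),\qquad
\|\Pi_{E_0}F\|_F\le Cs,\label{eq:flat}\\
\|\Pi_{E_t^-}Z\|_F+\|\Pi_{E_t^+}Y\|_F\le Cs/\beta,\label{eq:wrong}\\
D_k(t+1)\le2\|U_t^*G\|_F+Cs/\beta .\label{eq:DG}
\end{gather}
\end{lemma}
\begin{proof}
For $\|\Theta\|_F=1$, Proposition \ref{prop:null}(ii) gives
$\Pr\{\ip{\bar F}\Theta>\tau\}\le e^{C\Lambda-d\tau^2/4}$. First take
$\Theta=(\xi\xi^\top)b^\top$ and $\tau=C/\sqrt n$, with $\xi$ and $b$ in nets
of the unit spheres of $\mathbb R^n$ and $\mathbb R^T$. Then take $\tau=C\nu$,
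with $\Theta$ in a net of the unit sphere of maps into $E_0$. The nets have
$e^{Cn}$ and $e^{CMT}$ elements, respectively. This proves the first claim.

The identity
$\Pi_{E_t^-}\bar Z=\Pi_{E_t^-}\bar Y+\sqrt2\,\Pi_{E_t^-}\bar F$ gives
$\|\Pi_{E_t^-}\bar Z\|_F\le s/\beta+C\nu\le s$. Likewise,
$\|\Pi_{E_t^+}\bar Y\|_F\le s$. Hence $\bar Z$ and $S_t\bar Z$ have the same
component in $E_t^\perp$, and their components in $E_t$ have Frobenius norm at
most $2s$. The Gram matrix of $S_t\bar Z$ is therefore within $Cs^2$ of $I$ in
Frobenius norm. The same holds for $S_t^{-1}\bar Y$. Gram--Schmidt
orthonormalization gives
\[
Z=S_t\bar Z\,\Gamma_Z,\qquad Y=S_t^{-1}\bar Y\,\Gamma_Y,\qquad
\|\Gamma_Z-I\|_F+\|\Gamma_Y-I\|_F\le Cs^2 .
\]
This implies \eqref{eq:wrong} and
$\|\Pi_{E_{t+1}}G\|_F\ge\frac12D_k(t+1)-Cs/\beta$. By \eqref{eq:nest}, the
latter gives \eqref{eq:DG}.

It also shows that $F-\bar F$ is the sum of a map into $E_t$ of Frobenius norm
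at most $Cs$ and a map of Frobenius norm at most $Cs^2$. Now \eqref{eq:flat}
follows from Lemma \ref{lem:typical}(c), because $s/\sqrt\kappa$ and $s^2$ are
at most $n^{-1/2}$.
\end{proof}

\subsection{The hidden part of the chain}\label{sec:hidden}
We will compare the conditional law of the hidden matrices with a Gaussian law.
For that law we need the following estimates.

\begin{lemma}\label{lem:gauss}
Under $\mu$, let all columns of the $X_j$, $j>2t$, be independent, those of
$X_j$ having law $N(0,\Sigma_j)$. Suppose that $\|\Sigma_j-I\|_\infty\le C\eta$
and $\|\E_\mu W_t\|_F\le C\eta$. Fix a subspace $\mathcal V$ of dimension at
most $2T$ and a self-adjoint operator $R$ on $\mathbb S^n$ with
$\|R\|_\op\le1$. For every constant $C'$ there is a constant $C''$ such that,
except with probability $e^{-C'\Lambda}$,
\[
\|\Pi_{\mathcal V}(W_t-\E_\mu W_t)\|_F\le C''\eta^2\rho,\qquad
\Big\|W_t^*RW_t-\frac{\tr R}dI\Big\|_\op\le C''\eta .
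\]
\end{lemma}
\begin{proof}
For the first bound, apply \eqref{eq:HW} with $\tau$ a large multiple of
$\Lambda$ to a net of the tuples $(h_j)$ with $h_j\in\mathcal V$. The net has
$e^{CMT}$ elements, and \eqref{eq:par} gives the stated size.

For the second bound, write $R=2A^2-I$ with $0\preceq A\preceq I$, and fix a
unit vector $b$. For every $h\in\mathbb S^n$,
\[
\operatorname{Var}\ip h{w_j}=2n^{-2}\|\Sigma_j^{1/2}h\Sigma_j^{1/2}\|^2
=(1+O(\eta))\|h\|^2/d .
\]
Hence $\E_\mu\|AW_tb\|^2=\tr(A^2)/d+O(\eta)$. The set on which
$\|X_j\|_\op\le3\sqrt n$ for all $j$ has probability at least $1-e^{-cn}$, and
$\|AW_tb\|$ is $C/\sqrt{n\kappa}$-Lipschitz on it. Extend this function to the
whole space with the same Lipschitz constant. Its mean square changes by
$o(1)$, since both functions have polynomially bounded fourth moments. Gaussian
concentration now gives $\|AW_tb\|^2=\tr(A^2)/d+O(\eta)$, except with
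probability $e^{-cn}$. Apply this also with $I$ in place of $A$, and take a net
of $e^{CM}$ vectors $b$. As $\Lambda=o(n)$, the bound follows.
\end{proof}

The next proposition is the main step. Its proof shows that the transcript
pulls the hidden matrices in the directions $F$, and to first order in no other
direction. Since $G^*F=0$, their overlap with $G$ is then smaller than the
assumed overlap $s=\eta\rho$.

\begin{proposition}\label{prop:hidden}
Let $1\le t<M$, $0\le k\le T$ and $\eta^2\rho\le s\le\eta\rho$. Let
$\mathcal V$ and $R$ be as in Lemma \ref{lem:gauss}, but allow them to be
$(t,k)$-known. Outside an event of probability $e^{-\Lambda}$, the event
$\mathcal H=\mathcal G_k\cap\{D_k(t)\le s\}$ implies, in view $t$,
\begin{equation}\label{eq:hidden}
\|U_t^*G\|_F\le C\eta^2\rho,\qquad \|\Pi_{\mathcal V}U_t\|_F\le Cs,\qquad
\Big\|U_t^*RU_t-\frac{\tr R}dI\Big\|_\op\le C\eta .
\end{equation}
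\end{proposition}
\begin{proof}
Fix $X_1,\dots,X_{2t}$. We may assume $\|q_t\|_1\le C\sqrt\kappa$, since
otherwise $\Omega$ fails. In this proof $j$ ranges over $2t<j\le2M$, and
$\gamma$ is the standard Gaussian law of $X=(X_j)_j$. On $\Omega$ we have
$\|U_t-W_t\|_\op\le\delta$. Since $\delta\sqrt T=o(\rho)$, it suffices to prove
\eqref{eq:hidden} with $W_t$ in place of $U_t$. For a transcript $\omega$, let
$\mathcal B(\omega)$ be the set of $X$ that violate this version, with
constants to be chosen in Step 4.

\medskip\noindent\emph{Step 1: the likelihood ratio.}
We have $S_t^{-2}\succeq I-\Pi_{E_t^+}$ and $S_t^2\succeq I-\Pi_{E_t^-}$.
Therefore,
\[
\det(S_t^{-2}|_Z)\ge1-\|\Pi_{E_t^+}Z\|_F^2,\qquad
\det(S_t^2|_Y)\ge1-\|\Pi_{E_t^-}Y\|_F^2 .
\]
On $\mathcal H$, \eqref{eq:flat} and \eqref{eq:wrong} show that the two squared
norms add up to $2\|\Pi_{E_t}F\|_F^2+O(s^2/\beta)\le Cs^2$. Note that
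$ds^4\le\Lambda$. By Proposition \ref{prop:LR}, the density of $\omega$ given
$X$, with respect to $\mathrm P_0$, is thus at most
$\exp(C\Lambda+\frac d2\|\Pi_{E_t}F\|_F^2)$ on $\mathcal H$.

By \eqref{eq:nest}, \eqref{eq:flat} and Lemma \ref{lem:typical}(b),
\[
\|\Pi_{E_t}F\|_F^2=\|F^*q_t\|^2+\sum_j\|F^*w_j\|^2+O(\delta s^2).
\]
Round $F^*q_t$ and the $F^*w_j$ to vectors $a_0$ and $a_j$ in
$n^{-2}\mathbb Z^k$. The tuple $a$ satisfies $\|a\|\le Cs$, so it lies in a
fixed set of at most $e^{C\Lambda}$ tuples. For every tuple in this set, define
\[
\Theta_a=q_ta_0^\top+\sum_jw_ja_j^\top,\qquad
\Phi_a=\exp\big(d\ip F{\Theta_a}-\tfrac d2\|a\|^2\big).
\]
For the rounded tuple, the density above is at most $e^{C\Lambda}\Phi_a$.

Call $\omega$ \emph{regular} if it satisfies the first bound in
\eqref{eq:flat} and $\|F^*w_0\|\le Cs$. This property does not involve $X$, and
it holds on $\mathcal H$. Let $\mathcal N$ be the set of $X$ satisfying Lemma
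\ref{lem:typical}(a). Since $\mathcal H$ is determined by $(X,\omega)$, we
obtain
\begin{equation}\label{eq:step1}
\Pr\{\mathcal H,\ X\in\mathcal B(\omega)\}\le e^{C\Lambda}\max_a\,
\E_0\Big[\mathbf 1_{\{\omega\text{ regular}\}}
\int_{\mathcal N\cap\mathcal B(\omega)}\Phi_a\,d\gamma\Big].
\end{equation}

\medskip\noindent\emph{Step 2: a Gaussian law.}
Fix $a$ and a regular $\omega$. As a function of $X$, $\Phi_a$ is proportional
to $\exp(\frac12\sum_j\tr X_j^\top K_jX_j)$, where
$K_j=\frac{2d}{n\sqrt\kappa}Fa_j$. Put $\vartheta_j=\|a_j\|/\rho$, so that
$\sum_j\vartheta_j^2\le C\eta^2$. Regularity gives
\[
\|K_j\|_\infty\le C\vartheta_j,\qquad |\tr K_j|/n\le Cs\vartheta_j .
\]
Choose $\zeta_j>\lambda_{\max}(K_j)$ so that $\Sigma_j=(\zeta_jI-K_j)^{-1}$ has
trace $n$. Then $|\zeta_j-1|\le\|K_j\|_\infty$, and hence
$\|\Sigma_j-I-K_j+(\zeta_j-1)I\|_\infty\le C\vartheta_j^2$. Taking traces, we
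get
\begin{equation}\label{eq:zeta}
|\zeta_j-1|\le C(\vartheta_j^2+s\vartheta_j),\qquad
\|\Sigma_j-I-K_j\|_\infty\le C\eta\vartheta_j .
\end{equation}
Let $\mu$ be the Gaussian law of $X$ with these column covariances. Since
$\E_\mu w_j=\frac{\sqrt\kappa}n(\Sigma_j-I)$, we have
\begin{equation}\label{eq:mean}
\Big\|\E_\mu w_j-\frac{2d}{n^2}Fa_j\Big\|\le C\eta\|a_j\|,\qquad
\|\E_\mu w_j\|_\infty\le\frac{C\|a_j\|}{\sqrt n}.
\end{equation}
The measure $\Phi_a\,d\gamma$ is a constant multiple of
\[
\exp\Big(\frac12\sum_j(\zeta_j-1)\big(\|X_j\|_F^2-n\kappa\big)\Big)\,d\mu .
\]
By \eqref{eq:zeta} and $s\sqrt M\le1$, we have $\sum_j|\zeta_j-1|\le C$. On
$\mathcal N$, the exponent is therefore at most $C\delta n\kappa\le\Lambda$ in
absolute value.

\medskip\noindent\emph{Step 3: the normalizing constant.}
Let $\mathcal N_a=\mathcal N\cap\{\|\Theta_a\|_F^2\le(1+\delta)\|a\|^2\}$. This
set does not depend on $\omega$. We claim that $\mu(\mathcal N_a)\ge\delta/4$.
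Indeed,
\[
\E_\mu\|w_j-\E_\mu w_j\|^2=\frac{(\tr\Sigma_j)^2+\tr\Sigma_j^2}{n^2}
\le1+\frac Cn .
\]
Also, \eqref{eq:mean} gives $\|\E_\mu w_j\|\le C\|a_j\|$ and
$|\ip{q_t}{\E_\mu w_j}|\le C\rho\|a_j\|$. Since the $w_j$ are independent,
\[
\E_\mu\|\Theta_a\|_F^2\le(1+C/n)\|a\|^2+C\rho\|a\|^3+C\|a\|^4
\le(1+\delta/2)\|a\|^2 .
\]
The claim follows from Markov's inequality and the bound
$1-\mu(\mathcal N)\le4Me^{-c\delta^2n\kappa}=o(\delta)$.

By the end of Step 2, we now have
\[
\int_{\mathcal N\cap\mathcal B(\omega)}\Phi_a\,d\gamma\le
\frac{4e^{2\Lambda}}\delta\,\mu(\mathcal B(\omega))
\int_{\mathcal N_a}\Phi_a\,d\gamma .
\]
For each fixed $X\in\mathcal N_a$, Proposition \ref{prop:null}(ii) with
$\Theta=d\,\Theta_a$ and \eqref{eq:par} give $\E_0\Phi_a\le e^{C\Lambda}$.
Substituting in \eqref{eq:step1} and using Fubini's theorem, we obtain
\begin{equation}\label{eq:step3}
\Pr\{\mathcal H,\ X\in\mathcal B(\omega)\}\le
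e^{C_0\Lambda}\sup_{a,\ \omega\text{ regular}}\mu(\mathcal B(\omega)),
\end{equation}
where the absolute constant $C_0$ does not depend on $\mathcal B$.

\medskip\noindent\emph{Step 4: conclusion.}
From \eqref{eq:mean} and $G^*F=0$, we get $\|\E_\mu W_t\|_F\le Cs$ and
$\|G^*\E_\mu W_t\|_F\le C\eta s\le C\eta^2\rho$. Once $\omega$ is fixed, so are
$G$, $\mathcal V$ and $R$. Apply Lemma \ref{lem:gauss} with $C'=C_0+2$, both to
$\mathcal V$ and to the range of $G$. For large enough constants in
\eqref{eq:hidden}, it gives $\mu(\mathcal B(\omega))\le e^{-(C_0+1)\Lambda}$.
Now \eqref{eq:step3} completes the proof.
\end{proof}

\subsection{Progress made by one query}\label{sec:step}
Put $\ell=\lceil2\log n\rceil$.

\begin{proposition}\label{prop:step}
Let $\eta$ be a sufficiently small absolute constant. Let $1\le k\le T$,
$t_*\ge1$ and $t_*+1+\ell\le M/2$. Outside an event of probability
$n^Ce^{-\Lambda}$, if $\mathcal G_T$ holds and $D_{k-1}(t_*)\le\eta\rho$, then
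$D_k(t_*+1+\ell)\le\eta\rho$.
\end{proposition}
\begin{proof}
We will apply Propositions \ref{prop:null}(iii) and \ref{prop:hidden} at most
$n^C$ times, and we discard all the exceptional events. The first bound in
\eqref{eq:hidden}, used with $s=\eta\rho$, and \eqref{eq:DG} give
\begin{equation}\label{eq:old}
D_{k-1}(t)\le C_1\eta^2\rho\qquad(t\ge t_*+1)
\end{equation}
for an absolute constant $C_1\ge1$. From now on put $s=C_1\eta^2\rho$, which is
at most $\eta\rho$ for small $\eta$.

Let $\bar z$ and $\bar y$ be the $k$-th columns of $\bar Z$ and $\bar Y$, and
put
\[
\sigma_t=\beta\big(\|\Pi_{E_t^+}\bar z\|^2+\|\Pi_{E_t^-}\bar y\|^2\big)^{1/2},
\]
so that $D_k(t)^2=D_{k-1}(t)^2+\sigma_t^2$. We will prove that
\begin{equation}\label{eq:rec}
\sigma_{t+1}\le C\eta\,\sigma_t+C\eta^2\rho\qquad(t_*+1\le t\le t_*+\ell).
\end{equation}

\medskip\noindent\emph{The equation for the new answer.}
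Fix such a $t$. In view $t$, let $(H,v)$ be the $k$-th query and let $(Z,Y)$ be
the transcript before it. Put $z=S_t\bar z$ and $y=S_t^{-1}\bar y$. Modulo $Z$
and $Y$, the two parts of the answer are positive multiples of $z$ and $y$.
Hence $\lambda Hz+y\in\mathbb Rv+HZ+Y$ for some $\lambda>0$. With
$f=(z-y)/\sqrt2$ and $g=(z+y)/\sqrt2$, this reads
\begin{equation}\label{eq:cayley}
g-R_\lambda f\in\mathcal V_\lambda,\qquad
R_\lambda=(I-\lambda H)(I+\lambda H)^{-1},\qquad
\mathcal V_\lambda=(I+\lambda H)^{-1}(\mathbb Rv+HZ+Y).
\end{equation}
Here $R_\lambda$ is self-adjoint, $\|R_\lambda\|_\op\le1$, and
$\dim\mathcal V_\lambda\le2T-1$. The same relation holds in the uniform view,
with the same $\lambda$, the operator $\bar H=S_tHS_t$, and the orthonormal
vectors $\bar f=(\bar z-\bar y)/\sqrt2$ and $\bar g=(\bar z+\bar y)/\sqrt2$.

The number $\lambda$ depends on the new answer, so we need bounds that hold for
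all $\lambda>0$. The entries of $R_\lambda$ and $\Pi_{\mathcal V_\lambda}$ are
rational functions of $\lambda$ of degree at most $n^C$, and they are bounded
by $1$. Each therefore has total variation at most $n^C$. Consequently, there
is a $(t,k-1)$-known list of at most $n^C$ values of $\lambda$ that
approximates every pair $(R_\lambda,\Pi_{\mathcal V_\lambda})$ within $1/n$ in
operator norm. A similar list exists in the uniform view. We apply the
probabilistic bounds below to the members of these lists. Since $1/n\le\nu$,
they then hold for all $\lambda$, with larger constants.

\medskip\noindent\emph{Estimates in the uniform view.}
Proposition \ref{prop:null}(iii) gives
\[
\Big|\ip{\bar f}{\bar R_\lambda\bar f}-\frac{\tr\bar R_\lambda}d\Big|\le C\nu,
\qquad \|\Pi_{\bar{\mathcal V}_\lambda}\bar f\|\le C\nu,\qquad
\|U_t^*R_\lambda\Pi_{E_t^\perp}\bar f\|\le C\nu .
\]
Indeed, the spherical average of the quadratic form is
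$\tr\bar R_\lambda/d+O(T/d)$, and the averages of the two norms are at most
$C\sqrt{M/d}\le C\nu$.

For the actual value of $\lambda$, the vector $\bar g-\bar R_\lambda\bar f$
lies in $\bar{\mathcal V}_\lambda$ and has norm at most $2$. Taking its inner
product with $\bar f$ and using $\ip{\bar f}{\bar g}=0$, we find that
$|\tr\bar R_\lambda|\le C\nu d$. The operator $\bar H-H$ has rank at most
$4M+2$, and so does $\bar R_\lambda-R_\lambda$. Hence
$|\tr R_\lambda|\le C\nu d$.

\medskip\noindent\emph{Estimates in view $t$.}
By \eqref{eq:old}, Proposition \ref{prop:hidden} applies after $k-1$ queries.
Use it with the subspace $\mathcal V_\lambda+\mathbb R\,R_\lambda q_t$ and the
operator $R_\lambda$. With the trace bound just proved, it gives
\[
\|U_t^*\Pi_{\mathcal V_\lambda}\|_\op\le Cs,\qquad
\|U_t^*R_\lambda q_t\|\le Cs,\qquad \|U_t^*R_\lambda U_t\|_\op\le C\eta .
\]
By the definition of $S_t$, we have
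$\Pi_{E_t^\perp}f=\Pi_{E_t^\perp}\bar f$ and
\[
\|\Pi_{E_t}f\|\le\sigma_t+1/\beta,\qquad \|f\|+\|g\|\le4+2\sigma_t,\qquad
\|\Pi_{E_{t+1}}g\|\ge\sigma_{t+1}/\sqrt2-1/\beta .
\]
Apply $U_t^*$ to \eqref{eq:cayley}, and split $f$ along $E_t^\perp$, $q_t$ and
the range of $U_t$. Using \eqref{eq:nest}, we obtain
\[
\frac{\sigma_{t+1}}{\sqrt2}-\frac1\beta\le\|U_t^*g\|\le
C\nu+C(s+\eta)\Big(\sigma_t+\frac1\beta\Big)+Cs(4+2\sigma_t).
\]
This proves \eqref{eq:rec}.

\medskip
Choose $\eta$ so that the factor $C\eta$ in \eqref{eq:rec} is at most $1/4$. We
have $\sigma_{t_*+1}\le\sqrt2\beta$ and $4^{-\ell}\beta=o(\rho)$. Iterating
\eqref{eq:rec} therefore gives $\sigma_{t_*+1+\ell}\le C_2\eta^2\rho$ for an
absolute constant $C_2$. With \eqref{eq:old},
\[
D_k(t_*+1+\ell)\le(C_1+C_2)\eta^2\rho\le\eta\rho
\]
as soon as $\eta\le1/(C_1+C_2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Part (i) is contained in Proposition \ref{prop:feas}. For (ii), consider a
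deterministic algorithm that makes at most $T-1$ queries and outputs $x$.
Append the query $(I,x)$, unless its answer is already determined, and add
further queries to reach exactly $T$. Then $x'=\Pi_Lx$ lies in the span of the
answers $z$. Equivalently, $S_0^{-1}x'$ lies in the range of $\bar Z$.

Put $t_k=1+k(1+\ell)$. The choice of $T$ gives $t_T\le M/2$. We have
$D_0(t_0)=0$, so Lemma \ref{lem:view} and Proposition \ref{prop:step} show that
$D_T(t_T)\le\eta\rho$ with probability $1-o(1)$. On this event,
\[
\|\Pi_{E_{t_T}}x'\|\le(\eta\rho+1/\beta)\,\|S_0^{-1}x'\| .
\]
The factor on the right has order $n^{-3/8}$, whereas the factor in
\eqref{eq:far} has order $n^{-5/16}$. By Proposition \ref{prop:feas}, $x'$ is a
nonzero positive semidefinite matrix only with probability $o(1)$. None of the
probability bounds depends on the algorithm, and $T-1\ge cn^{3/8}/\log n$.
\qed

\section{Comparison with the bounds for existing methods}\label{sec:compare}

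\subsection{General symmetric cones}
Let $\mathcal K$ be a symmetric cone of rank $r$ with identity element $e$, and
let $r_{\max}$ be the largest rank of its simple components.

\begin{corollary}
Let $r_{\max}$ be sufficiently large. Suppose that a randomized algorithm uses
at most $k$ scaled projections and solves ${\rm P}(\mathcal A)$ with
probability at least $1/2$ whenever there is a solution with $\tr x=r$ and
$\lambda_{\min}(x)\ge1/2$. Then $k\ge c\,r_{\max}^{3/8}/\log r_{\max}$.
\end{corollary}
\begin{proof}
A simple Euclidean Jordan algebra of rank at least $4$ consists of the real,
complex or quaternionic Hermitian matrices \cite{FK}. Hence the algebra of
$\mathcal K$ contains $\mathbb S^n$ as a subalgebra, where
$n=4\lfloor r_{\max}/4\rfloor$. Let $e'$ be the identity of this subalgebra,
and put $L'=L+\mathbb R(e-e')$ with $L$ as in Theorem \ref{thm:main}.

If $x$ is as in Theorem \ref{thm:main}(i), then $x+e-e'\in L'$ has trace $r$
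and smallest eigenvalue at least $1/2$. Apply Lemma \ref{lem:elim}(ii) with
$Z=\mathbb R(e-e')$ and $Y=(\mathbb S^n+Z)^\perp$. It shows that each query to
$L'$ can be answered by one query to $L$. The $\mathbb S^n$-component of a
point of $L'\cap\operatorname{int}\mathcal K$ is a positive definite element of
$L$. Theorem \ref{thm:main}(ii) therefore applies.
\end{proof}

\subsection{Upper and lower bounds}
Our instances can be solved by path following \cite{NN} applied to
\[
\max\{\tau:\ x-\tau I\succeq0,\ x\in L,\ \tr x=n\}.
\]
The optimal value lies in $[1/2,1]$, so constant accuracy is enough. This takes
$O(\sqrt n\log n)$ Newton steps, each requiring a constant number of scaled
projections. Table \ref{tab} places Theorem \ref{thm:main} beside this bound
and that of Todd and Ye.

\begin{table}[h]
\caption{Bounds for constant accuracy over a cone of rank $n$}\label{tab}
\begin{center}
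\begin{tabular}{llll}\toprule
Result & Cone & Methods covered & Number of steps\\ \midrule
Upper bound \cite{NN} & $\mathbb S^n_+$ & path following & $O(\sqrt n\log n)$\\
Lower bound \cite{TY} & $\mathbb R^n_+$ & a class of long-step primal-dual
methods & $\Omega(n^{1/3})$\\
Theorem \ref{thm:main} & $\mathbb S^n_+$ & all randomized methods based on
\eqref{eq:query} & $\Omega(n^{3/8}/\log n)$\\ \bottomrule
\end{tabular}
\end{center}
\end{table}

In the terminology of \cite{KY}, a solution is $\varepsilon$-feasible if
$\|x\|_\infty\le1$ and $\lambda_{\min}(x)\ge\varepsilon$. Our instances have
such a solution with $\varepsilon\ge cn^{-3/8}$. Hence, for every $\alpha<3/8$,
no method can solve all instances having an $\varepsilon$-feasible solution
with $O(n^\alpha\operatorname{polylog}(n/\varepsilon))$ scaled projections.
This covers every basic procedure and rescaling rule, and every barrier and
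step rule, that accesses the constraints only through \eqref{eq:query}.

\section{Concluding remarks}\label{sec:conclusion}
We have shown that randomized algorithms need $\Omega(n^{3/8}/\log n)$ scaled
projections to solve well-conditioned semidefinite feasibility problems. The
result has the following limits.
\begin{itemize}
\item It counts systems \eqref{eq:query} with one right-hand side each. It is
not a bound on the running time of algorithms that use the entries of
$\mathcal A$ in other ways.
\item It concerns finding a solution, rather than only deciding feasibility.
\item It requires a simple component of large rank. It says nothing about the
nonnegative orthant or products of second-order cones.
\item It does not reach the exponent $1/2$ of the upper bound.
\end{itemize}

The exponent $3/8$ comes from one estimate. Hidden matrices of rank $\kappa$
allow a chain of length about $\sqrt{n/\kappa}$. Our changes of measure lose a
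factor $e^{C\Lambda}$, with $\Lambda$ of order $n/\kappa$, and we allow all of
this loss to fall on a single hidden vector. This forces
$\Lambda\lesssim\kappa\sqrt n$, and hence $\kappa\gtrsim n^{1/4}$. We expect
that the same construction with polylogarithmic $\kappa$ requires
$\sqrt n/\operatorname{polylog}n$ queries, but we have not proved this.

\end{document}
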